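# The Memory–Delay Trade-off in Online Change Point Detection for Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online change-point detector of Marenco et al. for Random Dot Product Graphs (RDPGs) stores an $N\times N$ residual matrix. We ask how quickly a change can be detected with only $s$ bits, and when low rank of the change helps. For small changes of Frobenius size $\kappa$ that add $r$ latent dimensions, we show that the optimal delay is of order
$$
\frac{N^2}{\kappa^2\sqrt s}\cdot\frac{\log(1+\xi)}{\xi},\qquad \xi=\frac{\min\{N,s\}}{r\sqrt s}.
$$
The result covers every rank and every budget from polylogarithmic to quadratic, up to a polylogarithmic factor in memory. Thus low rank helps only in the window $r^2\ll s\ll N^2/r^2$. In the superlinear part of this window we also obtain the exact leading constant for an Erdős–Rényi nominal model. The lower bound applies to arbitrary algorithms, and shows that every monitor with $o(N^2)$ bits is slower than the full residual statistic by an unbounded factor.

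**Index Terms.** Online change-point detection, random dot product graphs, streaming algorithms, memory lower bounds.

## I. Introduction

An online change-point detection (CPD) algorithm must summarize an unbounded data stream in bounded memory. For streams of graphs on $N$ nodes, Marenco, Bermolen, Fiori, Larroca and Mateos [1] accumulate the residual between the observed adjacency matrices and a nominal RDPG. This takes $N^2$ numbers, although an RDPG of dimension $d$ has only $Nd$ parameters. They also examine a summary of size $Nd$, the projection of the residual onto the nominal embedding, and find that it can miss the formation of new communities altogether.

This comparison raises a question. Both the nominal and the changed network have few parameters, so is the $N\times N$ matrix needed? More precisely, what is the smallest delay attainable with $s$ bits when $r$ new latent dimensions appear? We answer this question for small changes.

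### A. Relation to prior work on memory-limited detection

Delay guarantees for network CPD are given in [2], [3], without lower bounds in terms of memory. For an unstructured change, the closest results concern distributed testing of a Gaussian mean with shared randomness, where the sample size scales as $s^{-1/2}$ in the message length [4], [5]. We find that the same scaling already holds for changes of rank $\sqrt N$, even when each message may depend on all earlier ones.

For a rank-one signal, Oja's iteration [6] needs nearly linear memory, and Dey [7] determines its logarithmic overhead exactly. That result concerns one algorithm. Logarithmic lower bounds for estimation are known for matrix–vector queries [8] and, up to a doubly logarithmic factor, for rounds of linear measurements [9]. Dudeja and Hsu [10] allow arbitrary memory-bounded estimators, but for matrices their bound improves on the unconstrained one only when memory is sublinear. The detection bounds of [11] concern sparse planted structures. To our knowledge, none of these works determines the joint dependence of detection on rank and memory.

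Several ingredients of our proof are borrowed. Hypercontractive bounds on short messages are standard [10], and their first-order case is a Fisher information bound of the type proved in [12]. Geometric growth of information and truncated likelihood ratios are used in [8]. Tracking Fourier mass along a stream is central to [13]. Our main technical step combines these ideas into a comparison principle for a smoothed second moment of the likelihood ratio.

### B. Paper outline and contributions

Section II specifies the model. Section III states the trade-off and gives a monitor that attains it. Section IV proves the lower bound, including its sharp constant, and Section V lists what remains open. The Appendix proves a technical lemma and the upper bound.

## II. Preliminaries and Problem Statement

### A. Random dot product graphs with emerging dimensions

Before the change, the adjacency matrices $A[t]$ are independent RDPGs with latent positions $X\in\mathbb R^{N\times d}$. Edges are independent, with probabilities $P_{ij}=x_i^\top x_j$ for $i\ne j$. We take $X$ to be known, as in the perfect-estimation analysis of [1]. Let $\nu_-$ and $\nu_+$ be the minimum and maximum of $P_{ij}(1-P_{ij})$ over $i\neq j$.

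After an unknown time $k_c$, the latent positions become $[X,\sqrt\Delta\,Y]$, with $Y\in\mathbb R^{N\times r}$. The probability of edge $e=\{i,j\}$ is then
$$
P_e+\Delta g_e(Y),\qquad g_e(Y)=y_i^\top y_j .
$$
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{N\times r}$. We draw $Y$ from $\gamma$ conditioned on $\mathcal Y=\{\|Y\|\le3\sqrt N\}$, where $\|Y\|$ is the spectral norm. A lower bound for this ensemble is also a worst-case bound over $\mathcal Y$. The typical Frobenius size of the change is
$$
\kappa=\Delta N\sqrt r .
$$

**Assumption 1.** For fixed constants $p_0>0$ and $a\in(0,1)$, we have $P_e\in[p_0,1-p_0]$ and
$$
1\le r\le N,\qquad \log^2N\le s\le N^2,\qquad N^{-1/a}\le\kappa^2\le\min\{N^{-a},s/N\}.
$$

This assumption holds throughout. It gives $|\Delta g_e|\le9\kappa\to0$ on $\mathcal Y$, so the post-change probabilities are valid. Limits are taken as $N\to\infty$. Positive constants $c,C$ depend only on $p_0$, $a$ and a tolerance $\eta$ introduced below.

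### B. Analytic tools

Unlabelled integrals are with respect to $\gamma$, and $\operatorname{Ent}h=\int h\log h-(\int h)\log\int h$. We use the following standard facts [14]–[16].

**(F1)** A $D$-Lipschitz function has Gaussian variance at most $D^2$. It exceeds its median, or its mean, by $t$ with probability at most $e^{-t^2/(2D^2)}$. For $r\le n$, the singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$.

**(F2)** The Gaussian logarithmic Sobolev inequality states that $\operatorname{Ent}(f^2)\le2\int|\nabla f|^2$.

**(F3)** Talagrand's inequality states that $W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma)$. Hence, for $h\ge0$ and $D$-Lipschitz $F$,
$$
\Big(\int hF^2\Big)^{1/2}\le\Big(\int h\int F^2\Big)^{1/2}+D\sqrt{2\operatorname{Ent}h}.
$$

**(F4)** A polynomial $h$ of degree $j$ in independent Bernoulli variables with parameters in $[p_0,1-p_0]$ satisfies $\|h\|_q\le(Cq)^{j/2}\|h\|_2$ for $q\ge2$.

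For $\rho\in[0,1]$, define
$$
T_\rho L(Y)=\mathbb E\,L(\sqrt\rho\,Y+\sqrt{1-\rho}\,\Xi),\qquad \Xi\sim\gamma .
$$
If $L=\sum_qL_q$ is the Hermite decomposition of a bounded function, then
$$
K_L(\rho):=\int(T_\rho L)^2=\sum_q\rho^q\int L_q^2,\qquad
\int|\nabla^mT_\rho L|^2=\rho^mK_L^{(m)}(\rho)\quad(\rho<1). \tag{1}
$$
The series extends $K_L$ to $[-1,1]$, and $K_L$ is even when $L$ is even. For a vector-valued polynomial $\Phi$ and $0<\rho<1$,
$$
T_\rho(L\Phi)=\sum_{m\ge0}\frac{(1-\rho)^m}{m!\,\rho^{m/2}}\,(T_\rho\nabla^m\Phi)[\nabla^mT_\rho L]. \tag{2}
$$
To obtain (2), expand $\Phi(\sqrt\rho Y+\sqrt{1-\rho}\,\Xi)$ in Hermite polynomials of $\Xi$ and integrate by parts. We regard $\nabla^m\Phi$ as a linear map on order-$m$ tensors with their Euclidean norm, and $\|\nabla^m\Phi\|$ is its operator norm.

### C. Problem statement

An *$s$-bit monitor* updates a state $S_t\in\{0,1\}^s$ by an arbitrary function of $S_{t-1}$, $A[t]$, the time $t$ and an independent random seed. It may perform unlimited computation on the current graph, and it knows $X$, $\Delta$ and $r$. Its alarm time $\hat k$ is the first time its state enters a designated set.

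We write $\mathbb Q$ for the law without a change and $\mathbb P$ for the law with a change at $k_c$. We seek the smallest $k$ for which a monitor with rare false alarms can signal by time $k_c+k$ with probability tending to one.

## III. The Memory–Delay Trade-off

### A. Main results

Put $n=\min\{N,s\}$ and $\xi=n/(r\sqrt s)$, and define
$$
k^\star(\nu)=\frac{\nu}{n\Delta^2}\log(1+\xi)
=\frac{\nu N^2}{\kappa^2\sqrt s}\cdot\frac{\log(1+\xi)}{\xi}. \tag{3}
$$

**Theorem 1.** *Suppose that either*

1. *$k=o(k^\star(\nu_-))$, or*
2. *$s\ge N$, $\xi\to\infty$ and $k\le(1-\epsilon)k^\star(\nu_-)$ for a fixed $\epsilon\in(0,1)$.*

*Then the total variation distance between the laws of $(S_1,\dots,S_{k_c+k})$ under $\mathbb P$ and $\mathbb Q$ tends to zero, uniformly over $s$-bit monitors and $k_c$. This remains true if each update may read all earlier states.*

In particular, an alarm during those $k$ steps is asymptotically no more likely than a false alarm during the same steps.

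**Theorem 2.** *Suppose $s\le N^2/\log^{20}N$. For large $N$, Algorithm 1 below uses at most $s\log^{20}N$ bits. It satisfies*
$$
\mathbb Q(\hat k\le t)\le t\,e^{-c\log^2N}\quad\text{for all }t,\qquad
\mathbb P\big(\hat k\le k_c+k^\star(\nu_+)\big)\to1
$$
*uniformly in $k_c$.*

Formula (3) has three regimes.

| Memory | Order of $k^\star$, in units of $N/\kappa^2$ |
|---|---|
| $s\lesssim r^2$ or $s\gtrsim N^2/r^2$ | $N/\sqrt s$ |
| $r^2\ll s\le N$ | $(Nr/s)\log(\sqrt s/r)$ |
| $N\le s\ll N^2/r^2$ | $r\log\big(N/(r\sqrt s)\big)$ |

The first entry does not involve $r$. At every budget, a change of rank $\sqrt N$ is therefore as hard as a full-rank change of the same size, up to the polylogarithmic gap.

**Example 1.** Let the nominal model be Erdős–Rényi with parameter $p$. Take $r=N^\varrho$ and $s=N^\sigma$, with $\varrho\ge0$ and $1<\sigma<2-2\varrho$. Apply Theorem 1 at budget $s$ and Theorem 2 at budget $s/\log^{20}N$. The optimal delay is
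$$
\Big(1-\varrho-\frac\sigma2+o(1)\Big)\frac{p(1-p)\log N}{N\Delta^2}.
$$

**Remark 1 (The full residual statistic).** For $k_c=0$, the statistic of [1] is $\sum_e\big(\sum_{t\le k}(A_e[t]-P_e)\big)^2$. Its null standard deviation is $O(kN)$. For a typical $Y$, the change raises its mean by $(\frac12+o(1))k^2\kappa^2+O(kN)$ and leaves a standard deviation of $O(kN+k^{3/2}\kappa)$. By Chebyshev's inequality, it detects the change once $k\gg N/\kappa^2$. Every entry of the table diverges when $s=o(N^2)$. Quadratic memory is thus necessary to match this statistic within a constant factor.

### B. Algorithmic framework

The monitor learns a matrix $W$ from one stretch of graphs and tests it on the next. When $\xi$ is small, it sums residuals on a subgraph, which gives a split-sample version of the statistic in [1]. When $\xi$ is large, it projects the residual onto a frame that evolves by a block form of Oja's iteration [6].

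**Algorithm 1: Memory-limited CPD for RDPGs.** Put $\ell=\log N$ and $\theta=\Delta/\sqrt{\nu_+}$.

- *Additive mode, if $\xi<\ell^6$:* set $n'=\lceil\ell^9\sqrt s\rceil$ and $k_1=k_2=\lceil\ell^2/(\theta^2rn')\rceil$.
- *Multiplicative mode, otherwise:* set $n'=n$, $b=\lceil\ell^6s/n\rceil$, $\lambda=n\theta^2$, $k_1=\lfloor(\log\xi-3)/\lambda\rfloor$ and $k_2=\lceil1/\lambda\rceil$.

Let $R[t]$ be $(A[t]-P)/\sqrt{\nu_+}$ restricted to the first $n'$ nodes, with zero diagonal. Start a new run of the following steps every $k_2$ graphs.

1. Read $k_1$ graphs. In additive mode, set $W=\sum_tR[t]$. In multiplicative mode, start from an $n\times b$ matrix $V$ of independent uniform signs divided by $\sqrt n$. Update $V\leftarrow V+\theta R[t]V$, and let $W=VV^\top$, stored through $V$.
2. Over the next $k_2$ graphs, accumulate $\sum_t\langle W,R[t]\rangle$.
3. Signal a change if this sum exceeds $\ell\sqrt{k_2}\,\|W\|_F$.

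Appendix B proves Theorem 2 and accounts for finite precision.

## IV. Change Detectability with Limited Memory

We now prove Theorem 1. After conditioning on the seed and the pre-change graphs, we may assume that the monitor is deterministic and $k_c=0$. In this section and Appendix A, $\theta=\Delta/\sqrt{\nu_-}$. Fix $\eta\in(0,1/10]$ and put $\rho_0=\eta/20$.

### A. What one graph reveals

Given the earlier states, the next state is a function of one graph with at most $2^s$ values. Let $\psi(Y)\in L^2(\mathbb Q)$ be its likelihood ratio under the change $Y\in\mathcal Y$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb Q)$.

**Lemma 1.** *There is a number $n_*\le C(n+r)$, which may be taken to be $(1+\eta)N$ when $s\ge N$ and $\xi\to\infty$, with the following property. For every $s$-bit function of a graph, there are an even polynomial map $\Phi:\mathbb R^{N\times r}\to L^2(\mathbb Q)$ of degree at most $C$ and a convex set $\mathcal G\subseteq\mathcal Y$ with $\gamma(\mathcal G^c)\le Ce^{-cn}$, such that:*

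*(a) On $\mathcal Y$, $\|\psi-1\|\le C\kappa$ and $\|\psi-1-\Phi\|\le\theta/N$.*

*(b) $\int\|\Phi\|^2\le C\theta^2sr$ and $\|\int\Phi\|\le C\theta\kappa^2$.*

*(c) On $\mathcal G$, for all $\rho\in[0,1]$ and $m\ge2$,*
$$
\|T_\rho\nabla\Phi\|\le\theta\sqrt{\rho n_*},\qquad \|T_\rho\nabla^m\Phi\|\le C\kappa N^{-m/2}.
$$

The proof is in Appendix A. The lemma controls the growth of both relative entropy and the smoothed second moment. Write
$$
\mathcal JK(\rho)=\tfrac12K(\rho+1/N)+\tfrac12K(\rho-1/N)-K(\rho).
$$

**Proposition 1.** *Let $L$ be even and supported on $\mathcal Y$, with $0\le L\le e^{o(n)}$. Put $K=K_L$ and $u=(1+\eta)n_*\theta^2$. Then*
$$
\int L\|\psi-1\|^2\le2u\operatorname{Ent}L+C\theta^2sr\int L+o(\theta^2), \tag{4}
$$
*and, for $0\le\rho\le\rho_0$,*
$$
\mathbb E_{\mathbb Q}K_{L\psi}(\rho)\le\big(1+C\theta^2sr\rho^2+o(\theta^2)\big)K(\rho)+u\rho K'(\rho)+C\kappa^2\mathcal JK(\rho)+o(\theta^2). \tag{5}
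$$
*The error terms depend on $L$ only through its stated upper bound, and are uniform in $\rho$ and the $s$-bit function.*

*Proof.* Since $\nabla T_\rho\Phi=\sqrt\rho\,T_\rho\nabla\Phi$, the function $\|T_\rho\Phi\|$ is $\rho\theta\sqrt{n_*}$-Lipschitz on the convex set $\mathcal G$. Extend it to a function $F$ on the whole space with the same Lipschitz constant. Evenness of $\Phi$ and Lemma 1(b) give
$$
\int_{\mathcal G}F^2\le\Big\|\int\Phi\Big\|^2+\rho^2\int\|\Phi\|^2\le C\theta^2(\kappa^4+\rho^2sr).
$$
The same bound holds for $\int F^2$ with a larger constant, because $\gamma(\mathcal G)\ge1/2$ and $\operatorname{Var}F\le\rho^2\theta^2n_*\le C\rho^2\theta^2sr$. By (F3), every $h\ge0$ satisfies
$$
\Big(\int_{\mathcal G}h\|T_\rho\Phi\|^2\Big)^{1/2}\le C\theta(\kappa^2+\rho\sqrt{sr})\Big(\int h\Big)^{1/2}+\rho\theta\sqrt{2n_*\operatorname{Ent}h}. \tag{6}
$$

By Lemma 1(a), both $L\|\psi-1\|^2$ and $\|T_\rho(L(\psi-1))\|^2$ are everywhere at most $C\kappa^2e^{o(n)}$. Their integrals over $\mathcal G^c$ are $o(\theta^2)$, since $\kappa^2\le\theta^2N^3$ and $n\ge\log^2N$.

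Now take $\rho=1$ and $h=L$ in (6). Include the remainder from Lemma 1(a), and square using $(v+w)^2\le(1+\eta/2)v^2+Cw^2$. This proves (4).

For (5), continuity allows us to assume $\rho>0$. Since $\mathbb E_{\mathbb Q}\psi=1$,
$$
\mathbb E_{\mathbb Q}K_{L\psi}(\rho)=K(\rho)+\int\|T_\rho(L(\psi-1))\|^2 .
$$
Put $f=T_\rho L$. Replacing $\psi-1$ by $\Phi$ changes the norm in the integrand by at most $\theta f/N$. Expand $T_\rho(L\Phi)$ by (2). For the term $m=0$, use (6) with $h=f^2$, noting that $\operatorname{Ent}(f^2)\le2\rho K'$ by (F2) and (1). For the other terms, use Lemma 1(c) and (1). We obtain
$$
\begin{aligned}
\Big(\int_{\mathcal G}\|T_\rho(L(\psi-1))\|^2\Big)^{1/2}\le{}&(1+2\rho)\theta\sqrt{n_*\rho K'}+\theta\big(C\rho\sqrt{sr}+o(1)\big)\sqrt K\\
&+C\kappa\sum_{2\le m\le C}\sqrt{N^{-m}K^{(m)}} .
\end{aligned} \tag{7}
$$

All derivatives of $K$ are nonnegative at $\rho$. Taylor's formula therefore gives $N^{-m}K^{(m)}\le m!\,\mathcal JK$ for even $m\ge2$. For odd $m$ and even $q$, the falling factorials satisfy $(q)_m^2\le2(q)_{m-1}(q)_{m+1}$. Applying this term by term to the even series $K$ yields
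$$
N^{-m}K^{(m)}\le N^{-m+1}K^{(m-1)}+N^{-m-1}K^{(m+1)}.
$$
The last sum in (7) is thus at most $C\sqrt{\mathcal JK}$. Squaring (7) proves (5), because $(1+2\rho_0)^2(1+\eta/2)\le1+\eta$. ∎

### B. Propagation along the stream

The total variation distance is controlled by $K$ at zero, but (5) involves its values at neighboring points. We close the recursion by truncating the likelihood ratio. Truncation bounds $K(1)$, and it can only decrease $K$ on $[0,1]$ because $T_\rho$ preserves positivity.

**Proposition 2.** *Let $\Omega\ge2(1+4\eta)n_*$ and define*
$$
w_t=(1+sr/\Omega)\,e^{\Omega\theta^2t}.
$$
*If $k\theta^2\le1$, $w_k=o(n)$ and $rw_k=o(\Omega)$, then the conclusion of Theorem 1 holds.*

*Proof.* Fix a large constant $\Lambda$, and put $\alpha_t=\Lambda w_t$ and $\omega=\Omega\theta^2$. The constants $C$ below do not depend on $\Lambda$.

Let $L_t(Y)$ be the likelihood ratio of $(S_1,\dots,S_t)$. Let $\tau$ be the first time at which $\log L_t(Y)>\rho_0^2\alpha_t$, and set
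$$
\tilde L_t(Y)=L_t(Y)\,\mathbf 1\{Y\in\mathcal Y,\ \tau>t\}.
$$
This function is even and at most $e^{\rho_0^2\alpha_t}=e^{o(n)}$ for $t\le k$. Moreover, $\tilde L_t\le\tilde L_{t-1}\psi$, where $\psi$ is the conditional likelihood ratio of $S_t$.

**Truncation is unlikely.** Let $\mathbb M$ be the joint measure of $Y$ and the post-change states when $Y$ has the unnormalized law $\gamma|_{\mathcal Y}$. Its mass is $1-o(1)$. Define
$$
J_t=\int\log L_{t\wedge\tau}\,d\mathbb M
=\mathbb E_{\mathbb Q}\int\tilde L_t\log\tilde L_t+\int_{\{\tau\le t\}}\log L_\tau\,d\mathbb M .
$$
Since $z\log z\ge-1$ and $\log L_\tau>0$,
$$
\mathbb E_{\mathbb Q}\operatorname{Ent}\tilde L_t\le J_t+1,\qquad \int_{\{\tau\le t\}}\log L_\tau\,d\mathbb M\le J_t+1. \tag{8}
$$
Relative entropy is at most chi-squared divergence, so
$$
J_t-J_{t-1}\le\mathbb E_{\mathbb Q}\int\tilde L_{t-1}\|\psi-1\|^2 .
$$
Combining (4) and (8) gives $J_t+1\le(1+2u)(J_{t-1}+1)+C\theta^2sr$. As $2u\le(1-\eta)\omega$ and $J_0=0$,
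$$
J_t+1\le Cw_0e^{(1-\eta)\omega t}.
$$
For an integer $i\ge0$, the event $i\le\omega\tau<i+1$ forces $\log L_\tau\ge\rho_0^2\Lambda w_0e^i$. By (8), its intersection with $\{\tau\le k\}$ has measure at most $Ce^{-\eta i}/\Lambda$. Summing over $i$ shows that
$$
\mathbb E_{\mathbb Q}\int\tilde L_k\ge1-C/\Lambda-o(1). \tag{9}
$$

**A comparison principle.** Put $K_t=\mathbb E_{\mathbb Q}K_{\tilde L_t}$. We prove by induction that
$$
K_t(\rho)\le\exp(\alpha_t\rho^2+\beta_t),\qquad|\rho|\le1, \tag{10}
$$
where $\beta_0=0$ and $\beta_t=\beta_{t-1}+C\theta^2r\alpha_{t-1}+o(\theta^2)$, with a nonnegative error term.

The case $t=0$ is immediate, and by evenness we need only consider $\rho\ge0$. For $\rho\ge\rho_0$, truncation gives $K_t(\rho)\le K_t(1)\le e^{\rho_0^2\alpha_t}$, which suffices.

For $\rho\le\rho_0$, average (5) over the earlier states. Denote its coefficient $C\kappa^2$ by $\delta$, and put $\rho'=\rho(1+u/(1-\delta))$. Convexity of $K_{t-1}$ gives
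$$
\begin{aligned}
K_t(\rho)\le{}&(1-\delta)K_{t-1}(\rho')+\frac\delta2\sum_{\pm}K_{t-1}(\rho\pm1/N)\\
&+\big(C\theta^2sr\rho^2+o(\theta^2)\big)K_{t-1}(\rho)+o(\theta^2).
\end{aligned}
$$
All coefficients are nonnegative and all arguments lie in $[-1,1]$, so we may insert the induction hypothesis. Write $\alpha=\alpha_{t-1}$. Since $\alpha\le N$,
$$
e^{\alpha/N^2}\cosh(2\alpha\rho/N)\le1+C(\alpha+\alpha^2\rho^2)/N^2 .
$$
Using $\kappa^2/N^2\le\theta^2r$, we get
$$
\log K_t(\rho)\le\alpha\rho'^2+C\theta^2(r\alpha^2+sr)\rho^2+\beta_t .
$$

For large $N$ we have $\rho'^2\le e^{(1-\eta)\omega}\rho^2$, and $\alpha_t-\alpha e^{(1-\eta)\omega}\ge\eta\omega\alpha$. This margin absorbs the middle term for large $\Lambda$, because $\theta^2r\alpha^2=o(\omega\alpha)$ and $\theta^2sr\le\omega\alpha/\Lambda$. Hence (10) holds.

**Conclusion.** Summing the geometric series gives $\beta_k\le Cr\alpha_k/\Omega+o(k\theta^2)=o(1)$. Thus
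$$
\mathbb E_{\mathbb Q}\Big(\int\tilde L_k\Big)^2=K_k(0)\le1+o(1).
$$
The likelihood ratio of the states under $\mathbb P$ is at least $\int\tilde L_k$. By (9), the total variation distance is therefore at most
$$
\mathbb E_{\mathbb Q}\Big|1-\int\tilde L_k\Big|\le\sqrt{C/\Lambda+o(1)} .
$$
Let $N\to\infty$ and then $\Lambda\to\infty$. ∎

### C. Proof of Theorem 1

In both cases, $k\theta^2\le\log(1+\xi)/n\le1/(r\sqrt s)\le1$. It remains to choose $\Omega$.

In case 1, write $k=\epsilon_Nk^\star(\nu_-)$ with $0<\epsilon_N\to0$, and take
$$
\Omega=(n+r\sqrt s)/\epsilon_N=r\sqrt s\,(1+\xi)/\epsilon_N .
$$
Then $\Omega/n_*\to\infty$ and $\Omega\theta^2k=(1+1/\xi)\log(1+\xi)\le1+\log(1+\xi)$. Consequently
$$
w_k\le e(1+\xi)+e\,\epsilon_N\sqrt s=o(n),\qquad rw_k/\Omega\le e\,\epsilon_N/\sqrt s+e\,\epsilon_N^2\to0 .
$$
Here we used $\xi\le n/\sqrt s$ and $\sqrt s\le n$.

In case 2, take $n_*=(1+\eta)N$ and $\Omega=2(1+4\eta)n_*$. For $\eta$ small in terms of $\epsilon$, we have $e^{\Omega\theta^2k}\le(1+\xi)^{2-\epsilon}$. Since $w_0\le2sr/N$,
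$$
rw_k/N\le2\xi^{-2}(1+\xi)^{2-\epsilon}\to0 .
$$
Proposition 2 applies in both cases. ∎

## V. Conclusions and Future Work

We determined how detection delay depends jointly on memory and on the number of emerging latent dimensions. Matching the full residual statistic requires quadratic memory. With less memory, low rank reduces the loss only when $r^2\ll s\ll N^2/r^2$.

The bounds leave a polylogarithmic gap in memory. The leading constant is identified only for superlinear budgets in the low-rank window, and only when $\nu_-=\nu_+$. Assumption 1 restricts us to dense graphs and changes too small to be seen in one observation. Some upper limit on the change is necessary, since a strong change can be detected without remembering anything, but we do not claim that ours is the widest possible. Sparse graphs and estimated nominal positions also remain open.

## Appendix

### A. Proof of Lemma 1

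Let $\mathcal P$ denote conditional expectation under $\mathbb Q$ given the $s$-bit function. Put
$$
Z_e=\sqrt{\nu_-}\,\frac{A_e-P_e}{P_e(1-P_e)}.
$$
For an edge set $H$, write $Z_H=\prod_{e\in H}Z_e$ and $g_H=\prod_{e\in H}g_e$. The $Z_H$ are orthogonal and have norm at most one. We have
$$
\psi=\mathcal P\prod_e(1+\theta g_eZ_e)=1+\sum_{j\ge1}\Phi_j,\qquad \Phi_j=\theta^j\sum_{|H|=j}g_H\,\mathcal PZ_H .
$$

**Part (a).** On $\mathcal Y$, $|g|^2\le CN^2r$, so $\|\Phi_j\|^2\le(C\kappa^2)^j/j!$. Take $\Phi=\sum_{j=1}^{j_0}\Phi_j$ with $j_0=\lceil6/a\rceil$. The remainder has norm at most $C\kappa^{j_0+1}\le C\theta N^{3/2}N^{-3}\le\theta/N$.

**Part (b).** We first show that
$$
\sum_{|H|=j}\|\mathcal PZ_H\|^2\le Cs^j,\qquad j\le j_0. \tag{11}
$$
Let $B$ be a level set of the $s$-bit function, of probability $\pi_B>0$. Put
$$
h=\sum_{|H|=j}\mathbb E[Z_H\mid B]Z_H,\qquad v_B=\sum_{|H|=j}\mathbb E[Z_H\mid B]^2 .
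$$
Hölder's inequality and (F4) give
$$
v_B=\mathbb E[h\mid B]\le\pi_B^{-1/s}\|h\|_s\le\pi_B^{-1/s}(Cs)^{j/2}\sqrt{v_B}.
$$
There are at most $2^s$ level sets, so $\sum_B\pi_B^{1-2/s}\le4$. Summing $\pi_Bv_B$ proves (11).

Hölder's inequality also gives $\int g_H^2\le Cr^j$ for $|H|=j\le j_0$. We split $\Phi_j$ into matchings and other edge sets.

Matchings with different vertex sets give orthogonal functions $g_H$, as one sees by changing the sign of a row of $Y$. Each vertex set supports at most $C$ matchings. By (11), the matching part has integrated squared norm at most $C(\theta^2sr)^j\le C\theta^2sr$.

Other edge sets occur only for $j\ge2$, and there are at most $CN^{2j-1}$ of them. Since $\mathcal P$ is a contraction, they contribute at most $C\kappa^{2j}/N\le C\theta^2r\kappa^2N\le C\theta^2sr$.

Finally, $\int g_H=0$ unless all degrees in $H$ are even. In that case $j\ge3$ and $H$ has at most $j$ vertices. Hence
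$$
\Big\|\int\Phi\Big\|^2\le C\sum_{j=3}^{j_0}(\theta^2Nr)^j\le C\theta^2\kappa^4 .
$$

**Part (c): higher-order terms.** Direct differentiation gives
$$
|g|\le\sqrt r\,\|Y\|^2,\qquad\|\nabla g\|\le\sqrt2\,\|Y\|,\qquad\|\nabla^2g\|\le\sqrt{2r},\qquad\nabla^3g=0 .
$$
The map $\Phi_j$ is $\theta^j$ times a linear contraction of $g^{\otimes j}$, and operator norms multiply under tensor products. For $Y\in\mathcal Y$, every fixed moment of $\|\sqrt\rho Y+\sqrt{1-\rho}\,\Xi\|/\sqrt N$ is bounded. Leibniz's rule therefore gives, on $\mathcal Y$,
$$
\|T_\rho\nabla^m\Phi_j\|\le C\kappa^jN^{-m/2},\qquad\|T_\rho\nabla\Phi_j\|\le C\kappa^{j-1}\theta\sqrt N. \tag{12}
$$
The first bound proves (c) for $m\ge2$.

For fixed $Y$, $T_\rho\nabla\Phi_j(Y)$ is a polynomial of bounded degree in $\sqrt\rho$. It vanishes at zero because $\nabla\Phi_j$ is odd. The coefficients of a polynomial of bounded degree are at most a constant times its supremum on $[0,1]$. The second bound in (12) thus improves to $C\sqrt\rho\,\kappa^{j-1}\theta\sqrt N$.

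**Part (c): the first-order term.** Write $\Phi_1=\theta\mathcal Fg$, where $\mathcal Fv=\sum_ev_e\mathcal PZ_e$. Then $\|\mathcal F\|\le1$, and $\|\mathcal F\|_F^2\le Cs$ by (11). For $h\in L^2(\mathbb Q)$, let $B_h$ be the symmetric matrix with zero diagonal and upper entries $\mathcal F^*h$. Define the seminorm
$$
\|Y\|_*=\sup_{\|h\|\le1}\|B_hY\|_F .
$$
Since $\langle h,\Phi_1(Y)\rangle=\frac\theta2\operatorname{tr}(Y^\top B_hY)$, we have $\|\nabla\Phi_1(Y)\|=\theta\|Y\|_*$. This derivative is linear in $Y$, so on $\mathcal Y$,
$$
\|T_\rho\nabla\Phi(Y)\|\le\sqrt\rho\,\theta\big(\|Y\|_*+C\kappa\sqrt N\big). \tag{13}
$$

Let $\mu_*$ be the median of $\|Y\|_*$ under $\gamma$, and take
$$
\mathcal G=\mathcal Y\cap\{\|Y\|_*\le\mu_*+\eta\sqrt n/4\}.
$$
This set is convex. The seminorm is $\sqrt2$-Lipschitz because $\|B_h\|_F\le\sqrt2\|h\|$, so $\gamma(\mathcal G^c)\le Ce^{-cn}$ by (F1). Recall that $\kappa^2N\le n$ and $\kappa\to0$. By (13), it suffices to prove that $\mu_*^2\le C\min\{N,s+r\}$ in general, and that $\mu_*^2\le(1+o(1))N$ when $r\sqrt s=o(N)$.

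The bound $\mu_*^2\le CN$ follows from $\|Y\|_*\le\sqrt2\|Y\|$. For the bound in terms of $s+r$, we use a block decomposition familiar from compressed sensing. Order a basis of left singular vectors of $\mathcal F$ by decreasing singular value, and split it into blocks of size $s$. If $\sigma_i$ is the largest singular value in block $i$, then
$$
\sum_i\sigma_i^2\le1+\|\mathcal F\|_F^2/s\le C .
$$
Let $M_i$ be the supremum of $\|B_hY\|_F$ over unit $h$ in the span of block $i$. Each such function has mean at most $\sqrt{2r}\,\sigma_i$ and Lipschitz constant at most $\sqrt2\,\sigma_i$. A $1/2$-net of size at most $5^s$ and (F1) give $\int M_i^2\le C\sigma_i^2(s+r)$. By Cauchy–Schwarz, $\|Y\|_*^2\le\sum_iM_i^2$. Thus $\mu_*^2\le C(s+r)$.

Now suppose $r\sqrt s=o(N)$, and let $\Pi$ project onto the columns of $Y$. For unit $h$, symmetry of $B_h$ gives
$$
\|B_h\Pi\|_F^2\le\tfrac12\|B_h\|_F^2+\tfrac12\|\Pi B_h\Pi\|_F^2\le1+\frac{\|Y^\top B_hY\|_F^2}{2\sigma_{\min}(Y)^4}.
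$$
Let $(h_i)$ be an orthonormal basis of $L^2(\mathbb Q)$. Each $B_{h_i}$ has trace zero, so
$$
\int\sup_{\|h\|\le1}\|Y^\top B_hY\|_F^2\le\sum_i\int\|Y^\top B_{h_i}Y\|_F^2=(r^2+r)\sum_i\|B_{h_i}\|_F^2\le Cr^2s=o(N^2).
$$
With probability tending to one, all singular values of $Y$ are $(1+o(1))\sqrt N$. Markov's inequality and $\|B_hY\|_F\le\|Y\|\,\|B_h\Pi\|_F$ now give $\mu_*\le(1+o(1))\sqrt N$. ∎

### B. Proof of Theorem 2

Here $\theta=\Delta/\sqrt{\nu_+}$, and "w.h.p." means with probability $1-o(1)$. Conditioning on $\mathcal Y$ does not affect such statements.

Under $\mathbb Q$, Hoeffding's inequality conditional on $W$ bounds the alarm probability of each run by $e^{-c\ell^2}$. A union bound proves the false-alarm claim.

Consider the first run that uses only post-change graphs. It ends by time $k_c+k_1+2k_2$. Restrict $Y$ to the monitored nodes, and let $G$ be $YY^\top$ with its diagonal set to zero. Given $Y$, we have $R[t]=\theta G+E_t$. The upper entries of $E_t$ are independent, centered, bounded by $C$, and have variance at most $1+C\kappa$. In particular, for every matrix $U$,
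$$
\operatorname{Var}\langle U,E_t\rangle\le3\|U\|_F^2. \tag{14}
$$
By Chebyshev's inequality, the run signals w.h.p. provided that, w.h.p.,
$$
\sqrt{k_2}\,\theta\,\langle W,G\rangle/\|W\|_F\ge2\ell. \tag{15}
$$

**Additive mode.** The variable $\|G\|_F^2$ has mean $rn'(n'-1)$ and variance at most $Cr^2n'^3$, so it is $(1+o(1))rn'^2$ w.h.p. Fix such a $Y$.

Since $k_1\theta^2\|G\|_F^2\to\infty$, (14) gives $\langle W,G\rangle\ge ck_1\theta rn'^2$ w.h.p. Also,
$$
\mathbb E\|W\|_F^2\le k_1^2\theta^2\|G\|_F^2+2k_1n'^2\le Ck_1n'^2 ,
$$
so $\|W\|_F\le\sqrt{\ell k_1}\,n'$ w.h.p. The left side of (15) is then at least $c\ell^{3/2}$.

The delay is at most $3k_1\le6/(\ell^7\theta^2r\sqrt s)$. This is at most $k^\star(\nu_+)$, because $\log(1+\xi)/\xi\ge1/(2\ell^6)$. A bounded number of runs overlap, and their integer edge counts take $O(n'^2\ell)=O(s\ell^{19})$ bits.

**Multiplicative mode.** The delay is at most $k_1+2k_2\le k^\star(\nu_+)$. From $s\ge n$ and $\xi\ge\ell^6$, we have
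$$
r\xi\le\sqrt n,\qquad n\ge\ell^{12},\qquad\ell^6\le b\le2n/\ell^6,\qquad r\xi\sqrt{b/n}\asymp\ell^3. \tag{16}
$$
By (F1) and Weyl's inequality, w.h.p. $G$ has $r$ eigenvalues equal to $n(1+O(n^{-1/4}))$, and the rest lie in $[-Cr\ell,0]$. Fix such a $Y$, and let $\Pi$ project onto the top $r$ eigenvectors of $G$.

Put $\lambda_\pm=\lambda[1\pm C(n^{-1/4}+\kappa+b/n)]$, so that $(1+\lambda_\pm)^{k_1}\asymp\xi$. Write $\bar M=I+\theta^2G$ and $M_t=\bar M+\theta E_t$. Then $V_t=M_tV_{t-1}$ and
$$
\mathbb EM_t^2\preceq\big(1+\lambda(1+C\kappa)\big)I+3\lambda\Pi. \tag{17}
$$

The variable $\|\Pi V_0\|_F^2$ has mean $br/n$ and variance at most $2br/n^2$. The nonnegative variable $\|V_0^\top V_0\|_F^2-b$ has mean at most $b^2/n=o(b)$. We may therefore condition on a $V_0$ for which the quantities
$$
z_t=\mathbb E\|\Pi V_t\|_F^2,\qquad h_t=\mathbb E\|V_t^\top V_t\|_F
$$
satisfy $br/(2n)\le z_0\le2br/n$ and $h_0\le2\sqrt b$.

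*Upper bounds on the frame.* For fixed vectors $v,w$, we have $\operatorname{Var}(v^\top M_t^2w)\le C\theta^2|v|^2|w|^2$. This follows from (14), the bound $\mathbb E|E_tv|^4\le Cn^2|v|^4$, and $n\theta\le C$. Given $V=V_{t-1}$, the variances of the entries of $V_t^\top V_t$ thus sum to at most
$$
C\theta^2\|V\|_F^4\le C\theta^2b\|V^\top V\|_F^2 .
$$
Combining this with (17) and Jensen's inequality gives the first recursion below, and (14) gives the second:
$$
h_t\le(1+\lambda_+)h_{t-1}+3\lambda z_{t-1},\qquad z_t\le(1+\lambda_+)^2z_{t-1}+3r\theta^2\sqrt b\,h_{t-1}.
$$
Let $\bar h$ and $\bar z$ be the maxima over $t\le k_1$ of $h_t/[\sqrt b(1+\lambda_+)^t]$ and $nz_t/[br(1+\lambda_+)^{2t}]$. Summing the recursions yields
$$
\bar z\le2+3\bar h,\qquad\bar h\le2+C(r\xi\sqrt b/n)\,\bar z .
$$
By (16), $r\xi\sqrt b/n\to0$, so both maxima are bounded. Markov's inequality gives $\|W\|_F\le\ell\sqrt b\,\xi$ w.h.p.

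*Lower bound on the signal.* The process $\zeta_t=\langle\bar M^{-t}\Pi V_0,V_t\rangle$ is a martingale with $\zeta_0=z_0$. By (14),
$$
\operatorname{Var}\zeta_{k_1}\le3\theta^2z_0\sum_{t\le k_1}(1+\lambda_-)^{-2t}h_{t-1}\le Cz_0\sqrt b/n=o(z_0^2).
$$
Thus $\zeta_{k_1}\ge z_0/2$ w.h.p. Cauchy–Schwarz then gives $\|\Pi V_{k_1}\|_F^2\ge c\,\xi^2br/n$, and hence
$$
\langle W,G\rangle\ge\frac n2\|\Pi V_{k_1}\|_F^2-Cr\ell\sqrt b\,\|W\|_F\ge c\,br\xi^2 .
$$
The left side of (15) is at least $c\,r\xi\sqrt{b/n}/\ell\ge c\ell^2$, as required.

**Finite precision.** Round $V$ to multiples of $N^{-D}$ at each step, and clip its entries to $[-N^D,N^D]$. By (17), an error grows in mean square by a factor of at most $(1+5\lambda)^{k_1}\le N^5$. Assumption 1 gives $k_1\le N^C$.

For a large constant $D$, the triangle inequality in $L^2$, Markov's inequality and a union bound show that w.h.p. no clipping occurs and the final error is below $N^{-10}$. This preserves (15). The false-alarm bound holds for every stored $W$, and $\sum_t\langle W,A[t]\rangle$ can be accumulated exactly in $O(\ell)$ bits. There are $O(\ell)$ overlapping runs, so the memory is $O(nb\ell^2)=O(s\ell^8)$. ∎
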